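\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\LP}{\mathcal{LP}}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\im}{Im}

\title[Solutions of the heat equation with only real zeros]
{Frozen Calogero-Moser-Sutherland models with infinitely many particles
and the solutions of the heat equation with only real zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass[2020]{Primary 35K05; Secondary 30D15, 35B53, 34A35, 82C22}
\keywords{Calogero-Moser-Sutherland models, freezing regime, inverse heat equation,
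real zeros, Laguerre-P\'olya class, Harnack inequality, ancient solutions.}

\begin{abstract}
In the freezing regime, the particles of a Calogero-Moser-Sutherland model of type A
are the zeros of a polynomial solution of the inverse heat equation. Infinite systems
correspond to real entire solutions with only real zeros. We determine all such solutions
on open time intervals, without any growth condition. The main step is a local Harnack
inequality in which real zeros take the place of positivity. It forces every such solution
into the Laguerre-P\'olya class, up to a Gaussian factor. We deduce that the possible
initial values form an explicit class of entire functions of order at most four, that each
of them has exactly one such solution, and that the ancient solutions are elementary or
integrals of Airy-Pearcey type. The growth theorem is also proved for the types B and D.
\end{abstract}

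\maketitle

\section{Introduction}

The Calogero-Moser-Sutherland model of type $A_{N-1}$ with multiplicity $k>0$ is the
multivariate Bessel process on the Weyl chamber $\{x\in\R^N:x_1\ge\ldots\ge x_N\}$ with
$$dX_i=dB_i+k\sum_{j\ne i}\frac{dt}{X_i-X_j}\qquad(i=1,\ldots,N).$$
For $k\to\infty$ the processes $X/\sqrt k$ freeze to the solutions of the ODE
\begin{equation}\label{ode}
\dot x_i=\sum_{j\ne i}\frac1{x_i-x_j};
\end{equation}
see \cite{AV}. Voit and Woerner \cite{VW} proved that for each point of the closed chamber,
(\ref{ode}) has exactly one solution which starts there and lies in the interior for $t>0$.
They also showed that for $N\ge2$ each solution, followed backwards, reaches the boundary in
finite time. Their proof makes (\ref{ode}) linear by means of the elementary symmetric
polynomials. In the form given in \cite{V}, this says that $x$ solves (\ref{ode}) if and only
if $H(t,z)=\prod_i(z-x_i(t))$ solves the inverse heat equation
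\begin{equation}\label{heat}
\partial_tH=-\tfrac12\,\partial_z^2H .
\end{equation}

For infinitely many particles the sums in (\ref{ode}) have to be renormalized, while
(\ref{heat}) keeps its meaning. A simple zero $x_i$ of an entire solution moves with velocity
$H''(x_i)/(2H'(x_i))$. By the Weierstrass factorization, this is the sum in (\ref{ode}) with
convergence terms, plus an entire function of $x_i$. We therefore regard the real entire
solutions of (\ref{heat}) with only real zeros as the frozen systems with $N\le\infty$ particles,
and we call them \emph{real-rooted}. Analyticity is no restriction here, because each classical
solution on $]0,T[\times\R$ is entire in $z$; see \cite{W2}.

Real-rooted solutions have been studied in connection with the Riemann hypothesis
\cite{dB,N,CSV,RT}; see the survey \cite{NW}. We refer to \cite{HHJK} for the motion of the zeros
of entire functions, to \cite{CM} for type B, and to \cite{AL} for infinite systems with $k=1$.
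As far as we know, the earlier work on the zeros of solutions of (\ref{heat}) starts from a
bound $|H(t,z)|\le Ce^{C|z|^2}$, or from an integral formula which implies one. For general
solutions such a bound cannot be dispensed with: Tychonoff's solutions \cite{T} are entire in $z$
and vanish at time $0$ without vanishing identically.

The aim of this paper is to find all real-rooted solutions, with no assumption on their growth
or on the density of the particles. The central result is Theorem \ref{thm-main}: each
real-rooted entire solution on $]0,T[$ satisfies the sharp inequality
\begin{equation}\label{harnack}
\im\frac{H'(t,z)}{H(t,z)}\le\frac{\im z}{t}\qquad(\im z>0).
\end{equation}
Thus $e^{-z^2/(2t)}H(t,z)$ is in the Laguerre-P\'olya class, and Gaussian growth is a consequence
of the reality of the zeros. Entire solutions with only real zeros which are not multiples of real
ones turn out to be Gaussians times polynomials of degree at most one (Theorem \ref{thm-nonreal}).

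From (\ref{harnack}) we obtain the counterparts for $N=\infty$ of the two results of \cite{VW}
quoted above. A real entire function $\phi\not\equiv0$ is the initial value of a real-rooted
solution if and only if it belongs to an explicit class $\NN$, and this solution is unique
(Theorem \ref{thm-cauchy}). The zero sets of these initial values are exactly the real
configurations $(a_j)$ with $\sum_j(1+|a_j|)^{-4}<\infty$, multiple points being allowed. The
real-rooted solutions which exist for all negative times are the lattices in uniform motion, two
degenerate families, and the Fourier integrals of functions in $\NN$ (Theorem \ref{thm-ancient}).
This leads to a list of all real-rooted solutions (Theorem \ref{thm-all}). As our estimate is local,
it also determines the limits of real solutions whose zeros are only known to be real in large
discs during long time intervals (Theorem \ref{thm-local}).

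Real zeros thus play the part for (\ref{heat}) which positivity plays for the heat equation in the
theorems of Widder \cite{W1} and in the inequality of Li and Yau \cite{LY}. For \emph{even}
solutions this is more than an analogy. They have constant sign on the imaginary axis, so Widder's
theorem applies, and the description of the ancient ones reduces to a theorem of Newman \cite{N} on
even positive measures. The class $\NN$ is Newman's class with the symmetry removed. Without
symmetry this positivity is lost, and we use a maximum principle for the complex Burgers equation
instead. Theorem \ref{thm-main} may also be compared with Wiman's conjecture, proved in \cite{Sh,BEL},
that a real entire function $f$ is in the Laguerre-P\'olya class if $f$ and $f''$ have only real
zeros. The simplest non-elementary ancient solutions are the Airy and Pearcey functions, which are
familiar from local limits for $k=1$; see e.g.\ \cite{NV}.

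Sections 2 and 3 treat type A. In Section 4 we prove (\ref{harnack}) for the types B and D; we do
not carry out the classification for these types.

\section{The root system $A_\infty$: real zeros and growth}

We write $z=x+iy$ and $\HH=\{y>0\}$. A prime denotes $\partial_z$, and convergence of entire functions
is always locally uniform. Let $I$ be an interval, and let $\Omega$ be $\C$ or a disc with center $0$.
A \emph{solution} on $I\times\Omega$ is a $C^1$-function which is holomorphic in $z$ and satisfies
(\ref{heat}). By Cauchy's formula it is smooth. It is \emph{real-rooted} if it is real for $z\in\R$
and nonzero for $z\notin\R$. For $\Omega=\C$ we speak of an \emph{entire} solution on $I$.

The Laguerre-P\'olya class $\LP$ consists of the functions
$$f(z)=Cz^ke^{-az^2+bz}\prod_j(1-z/x_j)e^{z/x_j}$$
with $C\ne0$, $b$, $x_j$ real, $k\in\mathbb N_0$, $a\ge0$, and $\sum_jx_j^{-2}<\infty$. We recall from
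Chapters VII and VIII of \cite{L} that for a real entire $f\not\equiv0$ the following are equivalent:
$f\in\LP$; $f$ is a limit of real polynomials with only real zeros; $f$ has only real zeros and
$\im(f'/f)\le0$ on $\HH$. For $f\in\LP$ we have $f(x)=O(e^{\delta x^2})$ on $\R$ for each $\delta>0$.
Moreover, as $|(1-u)e^u|\le e^{|u|^2/2}$, for real $\xi$ with $f(\xi)\neq0$,
\begin{equation}\label{lp-bound}
|f(\xi+z)|\le|f(\xi)|\exp\Bigl(|(f'/f)(\xi)|\,|z|+\tfrac12|(f'/f)'(\xi)|\,|z|^2\Bigr).
\end{equation}

We also need Tychonoff's theorem \cite{T}: a solution of the heat equation on $[0,\tau]\times\R$
which is bounded by $Ce^{Cx^2}$ is determined by its initial values. For (\ref{heat}) it applies
backwards in time on the real axis, and forwards in time on vertical lines.

\begin{lemma}\label{lem-basic}
Let $H$ be a solution on $I\times\Omega$ with no zeros off the real axis, and let $m:=H'/H$.
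\begin{enumerate}
\item $\partial_tm+mm'+\frac12m''=0$ off the real axis.
\item If $H$ is real-rooted, then $\limsup\im m(t,z)\le0$ when $(t,z)$ tends to a point of
$I\times(\Omega\cap\R)$ with $z\in\HH$.
\item If $I$ is open, then all zeros of $H(t,\cdot)$ are simple.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) is the Cole-Hopf transform. Near a real point $(t_0,x_0)$ we have
$m=\sum_j(z-x_j(t))^{-1}+h(t,z)$ with finitely many real $x_j(t)$, where $h$ is continuous and real for
real $z$. This gives (2). If $H(t_0,\cdot)$ has a zero of order $k\ge2$ at $x_0$, then by Taylor's formula
in $t$,
$$s^{-k/2}H(t_0-s,x_0+\sqrt s\,w)\to c\,e^{\partial_w^2/2}w^k\qquad(s\downarrow0)$$
with $c\ne0$. The limit is a Hermite polynomial in $iw$ and has non-real zeros. This contradicts
Hurwitz's theorem and proves (3).
\end{proof}

The next lemma is the basis of the paper. If the term $m''$ is ignored, the values of $m$ travel along
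straight lines with velocity $m$. A large value which points steeply upwards must then have crossed a
bounded piece of the real axis shortly before. This suggests a local estimate which keeps $m$ out of a
vertical cone. The complement of a cone is not convex, and the usual maximum principle for systems
does not apply. However, as $m$ is conformal, the resulting error is controlled by the gradient of
the barrier.

\begin{lemma}\label{lem-barrier}
Let $d,R,T>0$, $M\ge0$, $\theta\in]0,1/4]$, and $\omega\in\C$ with $|\omega|=1$. Put
$$\epsilon:=\frac{2R}{\theta d},\qquad \kappa:=1+\epsilon^2,\qquad s(z):=y+\frac{Rx^2}{d^2},\qquad
P:=\{z\in\HH:\ s(z)<R\}.$$
Let $V\subset P$ be open, and let $m=u+iv$ be a $C^1$-function on $]0,T]\times V$ which is holomorphic
in $z$. Assume that
\begin{equation}\label{forcing}
\Bigl|\partial_tm+mm'+\frac\omega2m''\Bigr|\le\frac{\theta M}{(1+\epsilon)T},
\end{equation}
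and that $\limsup v\le M$ at each point $(t,z)\in]0,T]\times\partial V$ with $s(z)<R$. Then
\begin{equation}\label{local-est}
v\le\epsilon|u|+\frac1{1-2\theta}\Bigl(\frac st+M+\frac\kappa{\sqrt t}+\frac{2\kappa^2}{R-s}\Bigr)
\qquad\text{on } ]0,T]\times V .
\end{equation}
\end{lemma}

\begin{proof}
Choose $e\in\C$ with $e^2=-\omega$, let $\partial_e$ be the real derivative in direction $e$, and put
$$L:=\partial_t+u\,\partial_x+v\,\partial_y-\tfrac12\partial_e^2 .$$
This operator has real coefficients, and $Lm=\partial_tm+mm'+\frac\omega2m''$. Define
$G:=(v^2-\epsilon^2u^2)^{1/2}$ where $v>\epsilon|u|$, and $G:=0$ elsewhere. Then $G$ is continuous,
$G\le\max(v,0)$, and $v\le G+\epsilon|u|$.

Consider the set where $G>0$. As a function of $(u,v)$, $G$ has a gradient of length between $v/G$ and
$(1+\epsilon)v/G$. Its Hessian is the quadratic form $(\xi,\eta)\mapsto-\epsilon^2(v\xi-u\eta)^2/G^3$,
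and $\epsilon^2|m|^2\le\kappa v^2$. As $m$ is holomorphic, $|\partial_em|=|m'|$, and the gradient of $G$
with respect to $(x,y)$ satisfies $|\nabla G|\ge|m'|v/G$. The chain rule and (\ref{forcing}) thus give
\begin{equation}\label{LG}
LG\le\frac{\kappa v^2|m'|^2}{2G^3}+(1+\epsilon)\frac vG|Lm|
\le\frac\kappa2\,\frac{|\nabla G|^2}G+\frac{\theta Mv}{TG}.
\end{equation}

Now fix $t_0\in]0,T[$ and $R_0\in]0,R[$. For $t>t_0$ and $0<s<R_0$ put
$$p:=(t-t_0)^{-1/2},\qquad q:=(R_0-s)^{-1},\qquad b(t,s):=sp^2+M+\kappa p+2\kappa^2q,$$
and let $\lambda:=(1-2\theta)^{-1}$. It suffices to prove $G<\lambda b$, since we may then let
$t_0\downarrow0$ and $R_0\uparrow R$. By the boundary condition and compactness, $G$ is bounded on
$[t_0,T]\times(V\cap\{s\le R_0\})$. Moreover, $b\ge M+\kappa/\sqrt T$, and $b\to\infty$ for
$t\downarrow t_0$ and for $s\uparrow R_0$. Hence $\{G\ge\lambda b\}$ is a compact subset of
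$]t_0,T]\times(V\cap\{s<R_0\})$.

Assume that this set is not empty, and take one of its points with minimal $t$. At this point
$G=\lambda b$, $\nabla G=\lambda b_s\nabla s$, and $LG\ge\lambda Lb$. On $P\cap\{s<R_0\}$ we have
$$|\partial_xs|\le\theta\epsilon,\qquad|\nabla s|^2\le\kappa,\qquad
\partial_e^2s\le\frac{\theta^2\epsilon^2}{2R}\le\frac{\kappa q}2 .$$
As $\epsilon|u|<v$ and $b_s,b_{ss}>0$, it follows that
$$Lb\ge b_t+(1-\theta)v\,b_s-\frac\kappa2b_{ss}-\frac{\kappa q}4b_s .$$
The last term in (\ref{LG}) is at most $\lambda\theta vb_s$, because $G\ge M$ and
$b_s=p^2+2\kappa^2q^2\ge1/T$. Since $(1-2\theta)v\ge G/\lambda=b$, we arrive at
\begin{equation}\label{touch}
b_t+b\,b_s\le\frac\kappa2b_{ss}+\frac{\kappa q}4b_s+\frac{\kappa^2}2\,\frac{b_s^2}b .
\end{equation}
On the other hand, the definition of $b$ shows that
$$b_t\ge-\Bigl(sp^2+\frac{\kappa p}2\Bigr)b_s,\qquad b_{ss}\le2q\,b_s,\qquad
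\frac{b_s}b\le\frac p\kappa+q .$$
We insert this into (\ref{touch}) and divide by $b_s$. The result is
$$M+\frac{\kappa p}2+2\kappa^2q\le\frac{5\kappa q}4+\frac{\kappa p}2+\frac{\kappa^2q}2,$$
which is false because $\kappa\ge1$.
\end{proof}

\begin{theorem}\label{thm-main}
Let $H$ be a real-rooted entire solution on $]0,T[$. Then (\ref{harnack}) holds for all $t\in]0,T[$,
that is, $e^{-z^2/(2t)}H(t,z)$ belongs to $\LP$. In particular, the zeros satisfy
$\sum_j(1+x_j(t)^2)^{-1}<\infty$, and on each compact subinterval of $]0,T[$ there is a bound
$|H(t,z)|\le Ce^{C|z|^2}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem-basic}, we may apply Lemma \ref{lem-barrier} to $m=H'/H$ with $V=P$, $\omega=1$, and
$M=0$. We fix $(t,z)$ and let $d\to\infty$, then $R\to\infty$, and then $\theta\to0$. This gives
$$\im m(t,z)\le\frac yt+\frac1{\sqrt t}\qquad(z\in\HH).$$
Thus the harmonic function $\im m-y/t$ is bounded above on $\HH$. By Lemma \ref{lem-basic}(2) its upper
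limits at all real points are at most $0$. The Phragm\'en-Lindel\"of principle yields (\ref{harnack}).
The last statement follows from (\ref{lp-bound}) and the continuity of $H$.
\end{proof}

\begin{remark}
Equality holds in (\ref{harnack}) for $H=t^{-1/2}e^{z^2/(2t)}$. In terms of particles, the theorem says that
the renormalization of (\ref{ode}) can only produce an affine external field. Indeed, the product formula
shows that any two zeros satisfy
$$\frac{\dot x_i-\dot x_l}{x_i-x_l}=c(t)+\frac2{(x_i-x_l)^2}-\sum_{j\ne i,l}\frac1{(x_i-x_j)(x_l-x_j)}$$
with an absolutely convergent sum and with $c(t)\le1/t$ independent of $i,l$.
\end{remark}

\begin{corollary}\label{cor-formulas}
Let $H$ be a real-rooted entire solution on an open interval $I$. Let $s<t$ be in $I$, $\tau:=t-s$, and
$\sigma\in\R$. Then
\begin{align}
H(s,z)&=\frac1{\sqrt{2\pi\tau}}\int_\R H(t,\xi)\,e^{-(z-\xi)^2/(2\tau)}\,d\xi,\label{backward}\\
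H(t,z)&=\frac1{\sqrt{2\pi\tau}}\int_\R H(s,\sigma+i\eta)\,e^{(\sigma+i\eta-z)^2/(2\tau)}\,d\eta,
\label{forward}
\end{align}
where both integrands have Gaussian decay. In particular, two such solutions which agree at one time
agree on $I$.
\end{corollary}

\begin{proof}
We may assume $I=]0,T[$. By Theorem \ref{thm-main}, $H(t,\xi)=O(e^{(1/(2t)+\delta)\xi^2})$ on $\R$ for all
$\delta>0$. As $\tau<t$, the integrand in (\ref{backward}) has Gaussian decay, and Tychonoff's theorem gives
(\ref{backward}) for real $z$ and hence for all $z$. If we use (\ref{backward}) with a time $t_1\in]t,T[$ in
place of $t$, we get $H(s,\sigma+i\eta)=O(e^{\eta^2/(2(t_1-s))})$. Tychonoff's theorem on the line
$\sigma+i\R$ now gives (\ref{forward}).
\end{proof}

Theorem \ref{thm-main} can be supplemented as follows. The assumption that $H$ is real excludes only
elementary solutions.

\begin{theorem}\label{thm-nonreal}
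Let $H$ be an entire solution on an open interval $I$ with no zeros off the real axis. Then either $H$ is a
constant multiple of a real-rooted solution, or for each $t\in I$,
\begin{equation}\label{elementary}
H(t,z)=(a+bz)e^{Q(z)}\qquad\text{with } a,b\in\C,\quad Q\in\C[z],\quad\deg Q\le2 .
\end{equation}
In particular, an entire solution without zeros has the form $e^Q$ with $\deg Q\le2$ at each time.
\end{theorem}

\begin{proof}
Put $m:=H'/H$ and $\rho(z):=(1+|z|^2)/|y|$. On $\HH$ we have $\rho(z)=2\cosh\operatorname{dist}(z,i)$ for
the hyperbolic distance. We first fix $t$ and prove that
\begin{equation}\label{poly}
|m(t,z)|\le C\rho(z)^{n_0}\qquad(z\notin\R)
\end{equation}
with an absolute constant $n_0\in\mathbb N$. As $H^*(t,z):=\overline{H(t,\bar z)}$ also satisfies our
assumptions, it suffices to consider $z\in\HH$.

Let $z\in\HH\setminus\{i\}$, and put
$$c:=\frac{z-i}{i|z-i|},\qquad d:=\frac{\min(1,y)}3,\qquad R:=|z-i|+d,\qquad\theta:=\frac14 .$$
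Then $i+c\overline P$ lies within distance $\sqrt2\,d$ of the segment $[i,z]$, and hence in $\HH$. The function
$\bar c\,m(\cdot\,,i+cw)$ satisfies the equation in (\ref{forcing}) with $\omega=\bar c^{\,2}$ and right hand side
$0$. We apply Lemma \ref{lem-barrier} to it on a fixed time interval $]t_0,t]$ with $t_0\in I$, where $M$ is
the maximum of $|m|$ on $[t_0,t]\times\{|\zeta-i|\le1/3\}$. Here $R$, $\epsilon$, and $1/d$ are $O(\rho(z))$.
If $h(z):=m(t,z)/(z-i)$ is positive, then $\bar c\,m(t,z)=i|m(t,z)|$, and (\ref{local-est}) at $w=i|z-i|$
gives $|m(t,z)|\le C\rho(z)^5$.

Now let $\operatorname{dist}(z,i)\ge3$. We have just seen that on the hyperbolic disc with center $z$ and
radius $2$, the function $h$ omits $[A,\infty[$ for some $A=O(\rho(z)^5)$. Thus $\sqrt{A-h}$ has positive real
part there. By the Schwarz lemma, $|A-h(z_1)|\le C_0|A-h(z)|$ for $\operatorname{dist}(z,z_1)\le1$, with an
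absolute constant $C_0$. We iterate this along the geodesics which start at $i$. This takes $O(\log\rho)$ steps
and proves (\ref{poly}).

An entire function $g$ with $|g|\le C\rho^{n_0}$ is a polynomial of degree at most $n_0$. This follows from the
maximum principle for $(r^2-z^2)^{n_0}g(z)$ on $|z|\le r$, because $|r^2-z^2|=2r|y|$ for $|z|=r$. In particular,
$g:=m-(H^*)'/H^*$ is such a polynomial for each $t$. Consider the open set
$U:=\{t\in I:g(t,\cdot)\not\equiv0\}$. If $U$ is empty, then $H^*=\gamma(t)H$. By (\ref{heat}), $\gamma$ is
constant, and $\sqrt\gamma\,H$ is real.

Assume that $U\ne\emptyset$. The zeros of $H$ are simple. The constant term of the Laurent series of $m$ at a
zero is its velocity $H''/(2H')$, which is real. Hence $g$ vanishes at all zeros of $H$. For $t\in U$ there are
thus at most $n_0$ zeros $x_j$, and $r:=m-\sum_j(z-x_j)^{-1}$ is a polynomial of degree at most $n_0$.

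The number of zeros is lower semicontinuous in $t$. So each open subinterval of $U$ contains an open interval
$J$ on which this number is constant, and on $J$ the coefficients of $r$ are smooth. Let $k$ be the maximal
degree of $r$ on $J$, and assume $k\ge2$. At a time where it is attained, $mm'$ grows like $z^{2k-1}$, whereas
$\partial_tm$ and $m''$ are $O(|z|^k)$. This contradicts Lemma \ref{lem-basic}(1). Therefore $r$ and $g$ have
degree at most $1$ on $J$, and $H$ has at most one zero there.

We have proved (\ref{elementary}) on a dense subset of $U$. On this subset, the coefficients of $r$ are bounded in
terms of $m(t,i)$ and $m'(t,i)$. By continuity, $|H|\le Ce^{C|z|^2}$ holds locally uniformly in
$t\in\overline U\cap I$, and (\ref{elementary}) holds on this set by the theorems of Hurwitz and Hadamard. If a
component of $U$ had an end point in $I$, then $H^*-\gamma H$ would vanish at this time for some constant
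$\gamma$. By Tychonoff's theorem it would also vanish at nearby times in $U$, which is impossible. Thus $U=I$.
\end{proof}

\section{The root system $A_\infty$: initial values and ancient solutions}

Let $E_l(u):=(1-u)\exp(u+\ldots+u^l/l)$ be the Weierstrass factors. We denote by $\NN$ the class of all functions
\begin{equation}\label{def-N}
\phi(z)=Cz^k\exp(c_1z+c_2z^2+c_3z^3-\alpha z^4)\prod_jE_3(z/a_j)
\end{equation}
with $C\ne0$, $c_1,c_2,c_3$, $a_j$ real, $k\in\mathbb N_0$, $\alpha\ge0$, and $\sum_ja_j^{-4}<\infty$.
Equivalently, $\phi$ is real entire with only real zeros, and $(\phi'/\phi)'''=-24\alpha-6\sum_a(z-a)^{-4}$, where
the convergent sum runs over all zeros. So $\NN$ is invariant under real affine changes of the variable. It contains
$e^{cz^2}f$ for all $c\in\R$ and $f\in\LP$.

For $\phi\in\NN$ we call $(t,\sigma)\in]0,\infty[\times\R$ \emph{admissible} if
$\phi(\sigma+i\eta)e^{-\eta^2/(2t)}\to0$ for $\eta\to\infty$, and we then put
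\begin{equation}\label{def-S}
S_t\phi(z):=\frac1{\sqrt{2\pi t}}\int_\R\phi(\sigma+i\eta)\,e^{(\sigma+i\eta-z)^2/(2t)}\,d\eta .
\end{equation}
Theorem \ref{thm-cauchy} will show that this does not depend on $\sigma$. The following facts are variants of
arguments of Newman \cite{N}.

\begin{lemma}\label{lem-N}
\begin{enumerate}
\item If $\phi_n\in\NN$ converge to $\phi\not\equiv0$ uniformly on some disc with real center, then they converge
on $\C$, and the limit is in $\NN$.
\item Each $\phi\in\NN$ is a limit of functions $e^{cz^2}p(z)$, where $c\ge0$ and $p$ is a real polynomial with only
real zeros.
\item For $\phi\in\NN$ and $\sigma\in\R$, the function $r\mapsto\log|\phi(\sigma+i\sqrt r)|$ is concave on
$]0,\infty[$. In particular, $|\phi(\sigma+i\eta)|\le Ce^{C\eta^2}$ uniformly for bounded $\sigma$, and for each
$\sigma$ the admissible $t$ form an interval $]0,T_\sigma[\,\ne\emptyset$.
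\item Let $\phi_n\to\phi$ in $\NN$ and $t_n\to t$, and let $(t,\sigma)$ be admissible for $\phi$. Then the integral
(\ref{def-S}) converges absolutely, $(t_n,\sigma)$ is admissible for $\phi_n$ for large $n$, and
$S_{t_n}\phi_n\to S_t\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) After a translation, the disc contains $0$ and $\phi(0)\ne0$. The Taylor coefficients of
$\log(\phi_n/\phi_n(0))$ converge. The first four are the numbers $c_1,c_2,c_3$, and
$-\alpha-\frac14\sum_ja_j^{-4}$ which belong to $\phi_n$. As $\log|E_3(u)|\le C|u|^4$, we get
$|\phi_n(z)|\le Ce^{C|z|^4}$ uniformly in $n$. By the theorems of Vitali and Hurwitz, the $\phi_n$ converge on $\C$,
and the zeros $a$ of the limit are real. By Fatou's lemma, $6\sum_aa^{-4}\le-(\phi'/\phi)'''(0)$. Hadamard's theorem
now gives (\ref{def-N}) with $\alpha\ge0$.

(2) The set of limits is closed under products and limits. It contains $\LP$ and all $e^{cz^2}$, and hence
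$E_2(z/a)$ for real $a\neq0$. We have $E_2(z/a_n)^n\to e^{c_3z^3}$ if $n/(3a_n^3)\to-c_3$. So the set also contains
$E_3(z/a)$, and $E_3(z/a_n)^n\to e^{-\alpha z^4}$ if $n/(4a_n^4)\to\alpha$.

(3) We may assume $\sigma=0$. Then concavity is clear from
$$\log|\phi(i\sqrt r)|=\log|C|+\frac k2\log r-c_2r-\alpha r^2+
\frac12\sum_j\Bigl(\log\Bigl(1+\frac r{a_j^2}\Bigr)-\frac r{a_j^2}\Bigr).$$
For $r\ge2$ a concave function lies below its secant through $r=1$ and $r=2$, and a concave function which tends to
$-\infty$ does so at least linearly. This gives the other statements.

(4) The concave functions $\ell_n(r):=\log|\phi_n(\sigma+i\sqrt r)|-r/(2t_n)$ converge to a function $\ell$ with
$\ell(r_1)<\ell(1)$ for some $r_1>1$. Hence $\ell_n(r)\le C-cr$ for all $r>0$ and all large $n$, with $c>0$. Now use
dominated convergence.
\end{proof}

We can now extend the existence and uniqueness theorem of \cite{VW} to infinite systems.

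\begin{theorem}\label{thm-cauchy}
Let $\phi\not\equiv0$ be a real entire function. There is a real-rooted entire solution $H$ on some interval $]0,T[$
with $H(t,\cdot)\to\phi$ for $t\downarrow0$ if and only if $\phi\in\NN$. In this case $(t,z)\mapsto S_t\phi(z)$ is such
a solution on $]0,T_\sigma[$ for each $\sigma\in\R$, and any two such solutions agree on their common time interval.
\end{theorem}

\begin{proof}
Let $H$ be such a solution. Then $H(s,\cdot)\in\NN$ by Theorem \ref{thm-main}, and thus $\phi\in\NN$ by Lemma
\ref{lem-N}(1). By (\ref{forward}) with $\sigma=0$ we have $H(t,\cdot)=S_{t-s}H(s,\cdot)$. For $s\downarrow0$, Lemma
\ref{lem-N}(4) gives $H(t,\cdot)=S_t\phi$ for all small $t$. Together with Corollary \ref{cor-formulas}, this proves
uniqueness.

Conversely, let $\phi\in\NN$ and $\sigma\in\R$. Then $S_t\phi$ is an entire solution on $]0,T_\sigma[$ which is real
on $\R$. It does not vanish identically at any time, as the Fourier transform is injective. For bounded $z$ and small
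$t$, Lemma \ref{lem-N}(3) allows us to move the line of integration to $z+i\R$. This shows that $S_t\phi\to\phi$ for
$t\downarrow0$.

If $p$ is a real polynomial with only real zeros, then $S_tp$ is the polynomial solution of (\ref{heat}) with initial
value $p$, and its zeros are real by \cite{VW}. For $c\ge0$ and $1/t_1:=1/t+2c$, completing the square shows that
$S_t(e^{cz^2}p)(z)$ is a Gaussian times $(S_{t_1}p)(t_1z/t)$. By Lemma \ref{lem-N}(2),(4) and Hurwitz's theorem,
$S_t\phi$ has only real zeros.
\end{proof}

\begin{example}
The functions $e^{\pm z^3}$ and $e^{-z^4}$ are initial values of real-rooted solutions. For $e^{z^4}$, $e^{-z^6}$, and
$e^{e^z}$, every real entire solution with this initial value has non-real zeros at arbitrarily small times. The
configuration $(j^\gamma)_{j\ge1}$ is the zero set of an initial value if and only if $\gamma>1/4$. For $\gamma\le1/2$ it
violates the summability condition in Theorem \ref{thm-main}, so it can occur at time $0$ only.
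\end{example}

We turn to \emph{ancient} solutions, i.e., solutions on an interval $]-\infty,T[$. For $C\ne0$, $a,\sigma\in\R$, and
$\beta>0$ we have the real-rooted examples
\begin{equation}\label{lattice}
\begin{gathered}
Ce^{\sigma z-\sigma^2t/2},\qquad Ce^{\sigma z-\sigma^2t/2}\,(z-\sigma t-a),\\
Ce^{\sigma z+(\beta^2-\sigma^2)t/2}\sin\bigl(\beta(z-\sigma t-a)\bigr).
\end{gathered}
\end{equation}
We shall show that all other ones have a Laplace transform. For this we need the following property of the finite ODE.
It combines the comparison principle for gaps (cf.\ Section 4.3 of \cite{AGZ}) with scaling, in the manner of B\'enilan
and Crandall \cite{BC}.

\begin{lemma}\label{lem-monotone}
Let $x_1(t)>\ldots>x_N(t)$ solve (\ref{ode}) for $t>0$. Then $\dot x_i-x_i/(2t)$ is nondecreasing in $i$.
\end{lemma}

\begin{proof}
By a time shift and a limit, we may assume that $x$ starts in the interior of the chamber. Put
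$c_{ij}:=(x_i-x_j)^{-2}$ and $w_i:=x_i-2t\dot x_i$. Then (\ref{ode}) gives $\dot w_i=\sum_{j\ne i}c_{ij}(w_j-w_i)$. The
differences $\delta_i:=w_i-w_{i+1}$ thus satisfy
$$\dot\delta_i=-\gamma_i\delta_i+\sum_{j<i}(c_{ij}-c_{i+1,j})(w_j-w_i)+\sum_{j>i+1}(c_{i+1,j}-c_{ij})(w_{i+1}-w_j)$$
with continuous functions $\gamma_i$. This is a linear system for $(\delta_1,\ldots,\delta_{N-1})$ whose off-diagonal
coefficients are nonnegative. As $\delta_i(0)>0$, we have $\delta_i(t)\ge0$ for all $t$.
\end{proof}

\begin{lemma}\label{lem-integrable}
Let $H$ be a real-rooted entire solution on $]-\infty,T[$ which is not of the form (\ref{lattice}), and let $t<T$. Then
$H(t,x)e^{-\sigma x}$ is integrable over $\R$ for all $\sigma$ in some nonempty open interval.
\end{lemma}

\begin{proof}
We may assume $t=0$, and we put $f:=H(0,\cdot)$. Theorem \ref{thm-main} on $]-\tau,T[$ shows for $\tau\to\infty$ that all
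$H(s,\cdot)$ are in $\LP$. By Corollary \ref{cor-formulas}, $f$ is not the value at time $0$ of a solution
(\ref{lattice}). So if $f$ has at most one zero, then $f$ has a factor $e^{-az^2}$ with $a>0$, and the claim is clear.

Now let $b<a$ be consecutive zeros of $f$. By (\ref{forward}) and Lemma \ref{lem-N}(4), $f$ is a limit of polynomials
$f_n=S_np_n$, where the $p_n$ are real polynomials with only real zeros. Put $v:=f''/(2f')$ and
$v_n(x):=f_n''(x)/(2f_n'(x))-x/(2n)$. By Lemma \ref{lem-monotone}, $v_n$ is a nonincreasing function on the set of zeros of
$f_n$. In particular, $v(a)\le v(b)$.

Let $\sigma\in[v(a),v(b)]$ and $F:=fe^{-\sigma z}$. We claim that
\begin{equation}\label{poly-bound}
F(x)=O(|x|^{3/2})\qquad(x\to\pm\infty).
\end{equation}
After a translation, $|F|$ attains its maximum over $[b,a]$ at $0$, so that $c:=F''(0)/F(0)\le0$. Choose
$\sigma_n\to\sigma$ between the values of $v_n$ at the two zeros of $f_n$ which tend to $a$ and $b$. Then
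$F_n:=f_ne^{-\sigma_nz-z^2/(4n)}\to F$. The residue of $F_n''/F_n$ at a zero $x_j$ of $f_n$ is $r_j=2(v_n(x_j)-\sigma_n)$, and
$r_j/x_j\le0$ for all $j$ if $n$ is large. Hence
$$\frac1z\Bigl(\frac{F_n''(z)}{F_n(z)}-\frac{F_n''(0)}{F_n(0)}\Bigr)
=\frac z{4n^2}+\frac{\sigma_n}n+\sum_j\frac{r_j/x_j}{z-x_j}$$
has nonnegative imaginary part on $\HH$ and nonnegative derivative on $\R$ away from its poles. In the limit we get
$F''=(c+zh)F$ with a meromorphic function $h$ which has the same two properties. For $E:=F'^2-FF''$ we have
$E'=-F^2(h+xh')$, and therefore
$$\Bigl(\frac Ex\Bigr)'=-F^2h'-\frac{F'^2-cF^2}{x^2}\le0\qquad(x\in\R\setminus\{0\}).$$
Thus $E(x)\le C|x|$ for $|x|\ge1$. As $F\in\LP$, we also have $E/F^2=-(F'/F)'\ge(x-a)^{-2}$. This proves
(\ref{poly-bound}).

If $v(a)<v(b)$ for some pair of consecutive zeros, then (\ref{poly-bound}) for $\sigma=v(a)$ and $\sigma=v(b)$ proves the
lemma for the interval $]v(a),v(b)[$. Otherwise $v=\sigma$ at all zeros of $f$. Then $h$ is entire, and hence
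$h(z)=h_0+h_1z$ with $h_0\in\R$ and $h_1\ge0$. If $h\equiv0$, then $F''=cF$, and $F$ is a sine function, which we have excluded.
So $c+xh(x)\ge1$ on some half-line, say on $[x_0,\infty[$. By (\ref{poly-bound}) and the maximum principle for
$F''=(c+xh)F$, we get $|F(x)|\le|F(x_0)|e^{x_0-x}+\delta e^x$ there for each $\delta>0$. Thus $F(x)=O(e^{-x})$ for
$x\to\infty$. Together with (\ref{poly-bound}) this proves the lemma for the interval $]\sigma-1,\sigma[$.
\end{proof}

\begin{theorem}\label{thm-ancient}
Let $T\le\infty$. The real-rooted entire solutions on $]-\infty,T[$ are the functions (\ref{lattice}) and the functions
\begin{equation}\label{ancient}
H(t,z)=\frac1i\int_{\sigma+i\R}\phi(w)\,e^{zw-tw^2/2}\,dw ,
\end{equation}
where $\phi\in\NN$ is such that for each $t<T$ there is $\sigma\in\R$ with $\phi(\sigma+i\eta)e^{t\eta^2/2}\to0$ for
$\eta\to\infty$. Any such $\sigma$ may be used in (\ref{ancient}).
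\end{theorem}

\begin{proof}
The integral (\ref{ancient}) equals $\sqrt{2\pi}\,e^{-z^2/2}(S_1\psi)(-z)$ with $\psi(w):=\phi(w)e^{-(t+1)w^2/2}\in\NN$. By
Theorem \ref{thm-cauchy} it is independent of $\sigma$, real on $\R$, and has only real zeros. It solves (\ref{heat}) by
differentiation under the integral sign.

Conversely, let $H$ be as in Lemma \ref{lem-integrable}, and let $t<T$. Then
$$\phi_t(w):=\frac1{2\pi}\int_\R H(t,x)e^{-wx}\,dx$$
is holomorphic and not identically zero on a vertical strip. By dominated convergence and (\ref{backward}), it is the locally
uniform limit there, for $\tau\to\infty$, of
$$\frac1{2\pi}\int_\R H(t,x)e^{-wx-x^2/(2\tau)}\,dx=\sqrt{\frac\tau{2\pi}}\;e^{\tau w^2/2}H(t-\tau,-\tau w).$$
These functions are in $\NN$. By Lemma \ref{lem-N}(1), $\phi_t$ extends to a function in $\NN$. By (\ref{backward}) and Fubini's
theorem, $\phi:=e^{tw^2/2}\phi_t$ does not depend on $t$. On the vertical lines of the strip, $\phi_t$ tends to $0$ by the
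Riemann-Lebesgue lemma, and the decay is Gaussian by Lemma \ref{lem-N}(3). Fourier inversion now yields (\ref{ancient}).
\end{proof}

\begin{example}
For $\phi(w)=e^{-w^3/3}$ we get a multiple of $e^{-tz/2-t^3/12}\operatorname{Ai}(z+t^2/4)$. Here the Airy zeros move rigidly
along parabolas. For $\phi(w)=e^{-w^4}$ we get the Pearcey integral.
\end{example}

The Appell transform now leads to the remaining real-rooted solutions. The result is the analogue of Widder's representation
of the positive solutions of the heat equation.

\begin{theorem}\label{thm-all}
Let $H$ be a real-rooted entire solution on $]0,T[$. Then either $H(t,\cdot)=S_t\phi$ for a unique $\phi\in\NN$, or $H$ is the
product of $Ct^{-1/2}e^{(z-\sigma)^2/(2t)}$ with one of the functions
$$1,\qquad\frac{z-\sigma}t+a,\qquad e^{-\beta^2/(2t)}\sin\Bigl(\beta\Bigl(\frac{z-\sigma}t+a\Bigr)\Bigr),$$
where $C\neq0$, $a,\sigma$ are real and $\beta>0$.
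\end{theorem}

\begin{proof}
A direct computation shows that $K(s,z):=(-s)^{-1/2}e^{z^2/(2s)}H(-1/s,z/s)$ is a real-rooted entire solution on
$]-\infty,-1/T[$, and $H(t,z)=t^{-1/2}e^{z^2/(2t)}K(-1/t,-z/t)$. This formula turns (\ref{ancient}) into
$\sqrt{2\pi}\,S_t\phi$, and (\ref{lattice}) into the three other families. The uniqueness of $\phi$ follows from $S_t\phi\to\phi$.
\end{proof}

In particular, infinitely many particles can start from one point, but only as a lattice which expands linearly in time.

We finally return to the local character of Lemma \ref{lem-barrier}. It shows that the list in Theorem \ref{thm-ancient} also governs
solutions about which nothing is known outside a large disc. Let $D_r:=\{|z|<r\}$.

\begin{theorem}\label{thm-local}
Let $H_n$ be real-rooted solutions on $]-T_n,0]\times D_{R_n}$ with $T_n,R_n\to\infty$. Assume that $H_n(0,\cdot)$ converges locally
uniformly on $\C$ to some $f\not\equiv0$. Then $H_n$ converges locally uniformly on $]-\infty,0]\times\C$ to one of the solutions in
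Theorem \ref{thm-ancient} with $T>0$.
\end{theorem}

\begin{proof}
Put $m_n=u_n+iv_n:=H_n'/H_n$ and $\mu_n(t):=1+|m_n(t,i)|$. We apply Lemma \ref{lem-barrier} with $M=0$ and initial time $-T_n$, and we
let $n$, $d$, $R$ tend to $\infty$ in this order. This shows that for $t\le0$, each limit $\not\equiv0$ of a subsequence of
$H_n(t,\cdot)$ is in $\LP$. In particular $f\in\LP$. So the integral in (\ref{backward}) defines an entire solution $K$ on $]-\infty,0]$
with $K(0,\cdot)=f$. We have $K(t,\cdot)\not\equiv0$ for all $t$, as the Laplace transform is injective.

Let $r\ge4$ and $\tau>0$. For large $n$, Lemma \ref{lem-barrier} with $\theta=1/4$, $R=2r$, $d=16r$ gives $v_n<|u_n|+C_r$ on
$[-\tau,0]\times(D_r\cap\HH)$. Here and below, $C_r$ denotes constants which depend on $r$ only. Thus $(C_r+im_n)^{2/3}$ has positive real
part, and by the Schwarz lemma,
$$|m_n(t,z)|\le C_r\,\mu_n(t)\,y^{-3/2}\qquad(z\in D_{r/2}\cap\HH).$$
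By integration and reflection, $\log|H_n(t,z)/H_n(t,i)|\le C_r\mu_n(t)|y|^{-1/2}$ on $D_{r/2}$. The left hand side is subharmonic and
$|y|^{-1/2}$ is locally integrable. Therefore
\begin{equation}\label{loc1}
\log|H_n(t,z)/H_n(t,i)|\le C_r\,\mu_n(t)\qquad(z\in D_{r/4}).
\end{equation}
Moreover, Cauchy's estimates, (\ref{heat}), and Lemma \ref{lem-basic}(1) give
\begin{equation}\label{loc2}
|\partial_tm_n(t,i)|+|\partial_t\log H_n(t,i)|\le C\mu_n(t)^2
\end{equation}
with an absolute constant $C$.

Assume that $H_n\to K$ locally uniformly on $[t_0,0]\times\C$; this holds for $t_0=0$. Then $K(t_0,\cdot)\in\LP$, and $\mu_n(t_0)$ tends
to $\mu:=1+|(K'/K)(t_0,i)|$. Put $\delta:=1/(4C\mu)$. By (\ref{loc2}), $\mu_n(t)$ and $\log|H_n(t,i)|$ stay bounded on $[t_0-\delta,t_0]$
for $n\to\infty$. By (\ref{loc1}) and (\ref{heat}), the $H_n$ are then locally bounded and equicontinuous on $[t_0-\delta,t_0]\times\C$.
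Each limit of a subsequence is a solution which lies in $\LP$ at all times. By (\ref{lp-bound}) and Tychonoff's theorem, it equals $K$. So
the convergence extends to $[t_0-\delta,0]$.

If these times $t_0$ had a finite infimum $t_*$, then $K(t_*,\cdot)\in\LP$ and $K(t_*,i)\ne0$. Then $\delta$ would be bounded away from $0$
for $t_0\downarrow t_*$, which is a contradiction. Hence $H_n\to K$ on $]-\infty,0]\times\C$. Finally, $K$ is continued to small positive
times by $S_tf$.
\end{proof}

The following consequence is a local form of the relaxation of real zeros to an arithmetic progression, a mechanism which is central in
\cite{RT}.

\begin{corollary}
For all $A,\delta>0$ there is $R>1/\delta$ with the following property. Let $H$ be a real-rooted solution on $]-R,0]\times D_R$ with
$|H(0,i)|\ge1$ and $|H(0,z)|\le Ae^{A|z|}$ on $D_R$. Then there is a solution $K$ of the form (\ref{lattice}) with $|H-K|<\delta$ on
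$[-1/\delta,0]\times D_{1/\delta}$.
\end{corollary}

\begin{proof}
Otherwise there are counterexamples $H_n$ with $R_n\to\infty$. By Montel's theorem and Theorem \ref{thm-local}, a subsequence converges to a
solution $K$ from Theorem \ref{thm-ancient} for which $K(0,\cdot)$ has exponential type. If $K$ had the form (\ref{ancient}), then
$\phi(\sigma+i\,\cdot)$ would have compact support by the Paley-Wiener theorem, which is impossible for $\phi\in\NN$. So $K$ has the form
(\ref{lattice}), a contradiction.
\end{proof}

\section{The root systems $B_\infty$ and $D_\infty$}

For the root system $B_N$ with parameter $\nu>0$, the frozen ODE is
\begin{equation}\label{ode-b}
\dot x_i=\sum_{j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)+\frac\nu{x_i},
\end{equation}
and $\nu=0$ corresponds to $D_N$; see \cite{VW}. The even polynomial $H(t,z)=\prod_i(z^2-x_i(t)^2)$ then satisfies
\begin{equation}\label{heat-b}
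\partial_tH=-\frac12H''-\frac{\nu-1/2}z\,H';
\end{equation}
see \cite{V}. An even real function with only real zeros has constant sign on the imaginary axis. For $\nu\ge1/2$, Gaussian growth can
therefore be derived from the representation theorems for positive solutions in \cite{W1,CH}. Lemma \ref{lem-barrier} gives the sharp
inequality for all $\nu$, including type D.

\begin{theorem}\label{thm-b}
Let $\nu\in\R$. Let $H$ be a $C^1$-solution of (\ref{heat-b}) on $]0,T[\times\C$ such that each $H(t,\cdot)$ is an even real entire function with
only real zeros. Then (\ref{harnack}) holds. Consequently, for each $t\in]0,T[$,
$$H(t,z)=Cz^{2k}e^{cz^2/2}\prod_j\bigl(1-z^2/x_j^2\bigr)\qquad\text{with}\quad c\le1/t,\quad\sum_jx_j^{-2}<\infty .$$
\end{theorem}

\begin{proof}
Put $\mu:=\nu-1/2$ and $m:=H'/H+\mu/z$. By (\ref{heat-b}),
$$\partial_tm+mm'+\tfrac12m''=-\mu(\mu-1)z^{-3}\qquad(z\in\HH).$$
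The proof of Lemma \ref{lem-basic}(2) does not use the differential equation, so its conclusion holds for $H'/H$. Fix $0<t_0<t<T$ and
$\theta\in]0,1/4]$. We choose $M\ge0$ such that $\theta M\ge2(t-t_0)|\mu(\mu-1)|$ and such that $\im m\le M$ on
$[t_0,t]\times\{z\in\HH:\ 1/2\le|z|\le2\}$. For $\epsilon\le1$, Lemma \ref{lem-barrier} then applies on the time interval $]t_0,t]$ with
$V=P\cap\{|z|>1\}$. We let $d\to\infty$ and then $R\to\infty$. As $\im(H'/H)$ is bounded above on $\HH\cap\{|z|\le1\}$, we obtain
$$\im\frac{H'(t,z)}{H(t,z)}\le\frac y{(1-2\theta)(t-t_0)}+C\qquad(z\in\HH).$$
The Phragm\'en-Lindel\"of principle removes the constant $C$. For $\theta\to0$ and $t_0\to0$ we get (\ref{harnack}). The product formula is that of
an even function in $\LP$.
\end{proof}

Thus the sums in (\ref{ode-b}) converge absolutely for every such solution, and the only external field which can appear in addition is the linear
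field $cx_i$.

\begin{thebibliography}{HHJK}

\bibitem[AGZ]{AGZ} G.W. Anderson, A. Guionnet, O. Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem[AV]{AV} S. Andraus, M. Voit, Limit theorems for multivariate Bessel processes in the freezing regime. \emph{Stochastic Process. Appl.} 129 (2019), 4771--4790.

\bibitem[AL]{AL} T. Assiotis, F. Li, Infinite-dimensional Dyson Brownian motion(s). arXiv:2609.26386.

\bibitem[BC]{BC} P. B\'enilan, M.G. Crandall, Regularizing effects of homogeneous evolution equations. In: \emph{Contributions to Analysis and Geometry}, Johns Hopkins University Press, 1981, 23--39.

\bibitem[BEL]{BEL} W. Bergweiler, A. Eremenko, J.K. Langley, Real entire functions of infinite order and a conjecture of Wiman. \emph{Geom. Funct. Anal.} 13 (2003), 975--991.

\bibitem[dB]{dB} N.G. de Bruijn, The roots of trigonometric integrals. \emph{Duke Math. J.} 17 (1950), 197--226.

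\bibitem[CH]{CH} F.M. Cholewinski, D.T. Haimo, The Weierstrass-Hankel convolution transform. \emph{J. Analyse Math.} 17 (1966), 1--58.

\bibitem[CSV]{CSV} G. Csordas, W. Smith, R.S. Varga, Lehmer pairs of zeros, the de Bruijn-Newman constant $\Lambda$, and the Riemann hypothesis. \emph{Constr. Approx.} 10 (1994), 107--129.

\bibitem[CM]{CM} C. Cuenca, C. McSwiggen, The rectangular finite free heat flow. arXiv:2606.06859.

\bibitem[HHJK]{HHJK} B. Hall, C.-W. Ho, J. Jalowy, Z. Kabluchko, The heat flow, GAF, and $SL(2;\R)$. arXiv:2304.06665.

\bibitem[L]{L} B.Ja. Levin, \emph{Distribution of Zeros of Entire Functions}. Revised edition, Amer. Math. Soc., 1980.

\bibitem[LY]{LY} P. Li, S.-T. Yau, On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156 (1986), 153--201.

\bibitem[NV]{NV} T. Neuschel, M. Venker, Boundary asymptotics of non-intersecting Brownian motions: Pearcey, Airy and a transition. arXiv:2212.03816.

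\bibitem[N]{N} C.M. Newman, Fourier transforms with only real zeros. \emph{Proc. Amer. Math. Soc.} 61 (1976), 245--251.

\bibitem[NW]{NW} C.M. Newman, W. Wu, Constants of de Bruijn-Newman type in analytic number theory and statistical physics. \emph{Bull. Amer. Math. Soc.} 57 (2020), 595--614.

\bibitem[RT]{RT} B. Rodgers, T. Tao, The de Bruijn-Newman constant is non-negative. \emph{Forum Math. Pi} 8 (2020), e6.

\bibitem[Sh]{Sh} T. Sheil-Small, On the zeros of the derivatives of real entire functions and Wiman's conjecture. \emph{Ann. of Math.} 129 (1989), 179--193.

\bibitem[T]{T} A. Tychonoff, Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur. \emph{Mat. Sb.} 42 (1935), 199--216.

\bibitem[V]{V} M. Voit, On the differential equations of frozen Calogero-Moser-Sutherland particle models. arXiv:2312.02685.

\bibitem[VW]{VW} M. Voit, J.H.C. Woerner, The differential equations associated with Calogero-Moser-Sutherland particle models in the freezing regime. \emph{Hokkaido Math. J.} 51 (2022).

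\bibitem[W1]{W1} D.V. Widder, Positive temperatures on an infinite rod. \emph{Trans. Amer. Math. Soc.} 55 (1944), 85--95.

\bibitem[W2]{W2} D.V. Widder, \emph{The Heat Equation}. Academic Press, 1975.

\end{thebibliography}

\end{document}
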